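# A Short Proof That the Identity Bridge Enables Two-Hop Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models that know the facts $a\to b$ and $b\to c$ often cannot compose them. Lin, Chen and Xu proved that, in the Emb–MLP model, adding the identity examples $b\to b$ makes the minimum-nuclear-norm classifier answer every unseen two-hop query. Their theorem requires a large number $N$ of entities and a regularity assumption, and its proof uses KKT systems, case distinctions and asymptotic estimates. We give a self-contained proof whose core is three directional derivatives and two rescalings, and which works for every $N\ge2$. A separate argument shows that the regularity assumption always holds and that the margin exceeds $1/3$. Without the identity examples, the margin is exactly $-N/(N+1)$.

## 1 Introduction

Transformers can memorize two single-hop facts and still fail on their composition when it is out of distribution (OOD) (Wang et al., 2024). Lin et al. (2025) proposed a remedy, the identity bridge, which trains each intermediate entity to predict itself. Their main theorem concerns a one-layer model with uniform attention. It says that, with this extra data, the max-margin solution classifies all two-hop queries correctly.

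Their proof imports three results from Huang et al. (2025) to reach a problem in twelve scalars. It then analyzes the subdifferential of the nuclear norm in four cases and sets up a second KKT system. Two further three-way case distinctions follow, the last of which needs large $N$. We ask two questions about this argument.

1. Is there a direct reason why the optimal model links a subject to an answer it has never been paired with?
2. Does the conclusion depend on large $N$, or on the regularity assumption?

We answer the first question by comparing two training gaps. If the subject did not favor its answer, optimality would force a gap of the first-hop task to exceed the matching gap of the identity task. The first hop would then have slack, and spending that slack would lower the norm. The answer to the second question is no on both counts.

Our contributions are the following.

1. We give a short proof of the main theorem of Lin et al. for all $N\ge2$ (Theorem 1). The whole proof is Section 4.2 together with Appendices A.1 and A.2. It uses no multipliers, subgradients or asymptotics.
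2. We compute the exact margin without identity supervision (Theorem 2).
3. We remove the regularity assumption and bound the margin uniformly in $N$ (Theorem 3).

## 2 Related Work

**Theory of the identity bridge.** The closest work is Lin et al. (2025), and we know of no other proof of their theorem. Our reduction to invariant matrices and the splitting of the nuclear norm follow Huang et al. (2025) and Lin et al., and we reprove both. The two intermediate goals, written below as $\gamma>0$ and $m_1=1$, are those of Lin et al. The first and third perturbations in our Lemma 3 also occur in their proof, in separate cases. The new steps are the second perturbation and the comparison (6), which together replace those cases and their estimates.

Ma et al. (2026) analyze an identity bridge for the reversal curse, assuming a unique minimizer. Xu et al. (2026) prove two-hop generalization after finitely many steps of layer-wise training in a different model. Neither result gives the theorem studied here.

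**Geometry of nuclear-norm minimizers.** Centering logits by an orthogonal projection is a standard device, used for example by Du et al. (2026). Our Lemmas 1 and 4 are forms of known equality cases for the nuclear norm; see Hoheisel and Paquette (2022, Lemma 2.2 and Theorem 3.4). We include their proofs.

## 3 Preliminaries

### 3.1 Two-Hop Task Setup

We use the complexity-one task of Lin et al., which is the setting of their theorems. It has subjects $a_i$, bridges $b_i$ and answers $c_i$ for $1\le i\le N$, and two relation tokens $r_1,r_2$. The training set consists of three tasks:

$$
(a_i,r_1)\mapsto b_i\ \ \text{(first hop)},\qquad
(b_i,r_2)\mapsto c_i\ \ \text{(second hop)},\qquad
(b_i)\mapsto b_i\ \ \text{(identity)}.
$$

The OOD queries are $(a_i,r_1,r_2)\mapsto c_i$. Unless stated otherwise, $N\ge2$ and the identity task is included.

### 3.2 Model Architecture

**Definition 1 (Emb–MLP).** Let $W=EW_{\rm proj}\in\mathbb R^{(2N+2)\times 2N}$ be the product of an embedding matrix and a projection matrix. Its rows $W_x$ are indexed by $a_1,\dots,a_N,b_1,\dots,b_N,r_1,r_2$. Its columns form two *blocks*, $b_1,\dots,b_N$ and $c_1,\dots,c_N$. The logit vector of an input $X$ is $f(X)=\sum_{x\in X}W_x$.

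The *gaps* of a labeled input $(X,y)$ are the numbers $f(X)_y-f(X)_{y'}$ for $y'\ne y$. Its *margin* $q(X,y)$ is the smallest gap.

## 4 Main Results

### 4.1 Motivation: a query is a combination of three training inputs

Additivity of the logits gives

$$
f(a_i,r_1,r_2)=f(a_i,r_1)+f(b_i,r_2)-f(b_i). \tag{1}
$$

If all training gaps are at least $1$, the last two terms together favor $c_i$ over $b_i$ by at least $2$. So two things need proof: the first hop does not favor $b_i$ too strongly, and the subject $a_i$ prefers $c_i$ to the other answers.

### 4.2 Mechanism: the gaps of an invariant matrix

Call $W$ *invariant* if it is unchanged whenever one permutation is applied simultaneously to the indices of the $a_i$, $b_i$ and $c_i$. Equivalently, each of its four $N\times N$ entity submatrices is a combination of $I$ and $\mathbf 1\mathbf 1^\top$, and each relation row is constant on each block. This is the "restricted form" of Lin et al.

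Put $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$ and $\kappa=1-\frac1N$. An invariant matrix with zero row sums can then be written as

$$
W=\begin{pmatrix}\alpha\Pi&\gamma\Pi\\ \beta\Pi&\delta\Pi\\0&0\\0&0\end{pmatrix}+\frac12\,wz^\top,
\qquad
w=\begin{pmatrix}u\mathbf 1\\ v\mathbf 1\\ s\\ t\end{pmatrix},
\qquad
z=\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix}. \tag{2}
$$

On the input $(a_i,r_1)$, for instance, the logit of $b_j$ is $\alpha\Pi_{ij}+(u+s)/2$ and that of $c_j$ is $\gamma\Pi_{ij}-(u+s)/2$. Define

$$
m_1=\kappa(\alpha-\gamma)+u+s,\qquad m_0=\kappa(\beta-\delta)+v,\qquad m_2=-m_0-t .
$$

Since $\Pi_{ii}=\kappa$ and $\Pi_{ii}-\Pi_{ij}=1$ for $j\ne i$, the gaps against the three kinds of competing token are as follows.

| Example | Label's block, index $j\ne i$ | Other block, index $i$ | Other block, index $j\ne i$ |
|---|---|---|---|
| $(a_i,r_1)\mapsto b_i$ | $\alpha$ | $m_1$ | $m_1+\gamma$ |
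| $(b_i)\mapsto b_i$ | $\beta$ | $m_0$ | $m_0+\delta$ |
| $(b_i,r_2)\mapsto c_i$ | $\delta$ | $m_2$ | $m_2+\beta$ |
| $(a_i,r_1,r_2)\mapsto c_i$ | $\gamma$ | $m_0+m_2-m_1$ | $m_0+m_2-m_1+\alpha$ |

By the last row, it is enough to prove $\gamma>0$ and $m_1=1$.

### 4.3 Theory: margins of the minimum-norm solution

The theorems of Lin et al. concern the minimizers of

$$
\min_W\ \tfrac12\|W\|_*^2\qquad\text{subject to every training gap being at least }1, \tag{3}
$$

where $\|W\|_*$ is the sum of the singular values. If the embedding dimension is at least $2N$, then $\|W\|_*$ is the least value of $\frac12(\|E\|_F^2+\|W_{\rm proj}\|_F^2)$ over factorizations $W=EW_{\rm proj}$ (Recht et al., 2010). Statements about (3) therefore also apply to globally optimal max-margin parameters.

Their regularity assumption, in our notation, is the following.

**Assumption 1.** If a minimizer $W$ of (3) is not invariant, then $W\mathbf 1\ne0$.

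**Theorem 1 (Success with the identity task).** *Let $N\ge2$ and suppose Assumption 1 holds. Every minimizer of (3) satisfies*

$$
q\big((a_i,r_1,r_2),c_i\big)>0\qquad\text{for all } i .
$$

*It therefore answers every two-hop query correctly.*

**Proof sketch.** Centering the rows shows that a minimizer has the form (2). Suppose $\gamma\le0$. We raise $\gamma$ in three ways that keep $m_0,m_1,m_2$ fixed. None can lower the norm, and the three resulting inequalities give $m_1>m_0\ge1$. But then $\gamma$ can be raised alone, which does lower the norm. Hence $\gamma>0$, and rescaling the first-hop parameters gives $m_1=1$. Appendix A.2 contains the full proof.

**Theorem 2 (Exact margin without the identity task).** *Let $N\ge1$ and omit the identity task. Every minimizer of (3) satisfies*

$$
q\big((a_i,r_1,r_2),c_i\big)=-\frac{N}{N+1}\qquad\text{for all } i .
$$

**Proof sketch.** The Cauchy–Schwarz inequality gives a sharp lower bound on the norm, which is attained only if every training gap equals $1$. A projection then determines the row of $r_2$. Appendix A.3 contains the full proof.

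## 5 Another direction: removing the assumption

Theorem 1 already contains the main theorem of Lin et al. The same inequalities also lead to an unconditional version.

**Theorem 3 (Unconditional success).** *Let $N\ge2$ and include the identity task. Every minimizer of (3) is invariant, so Assumption 1 holds. Its coordinates satisfy $\alpha\delta=\beta\gamma$, and every two-hop query has margin greater than $1/3$.*

The equation $\alpha\delta=\beta\gamma$ says that, once block means are removed, the row of $a_i$ is a positive multiple of the row of $b_i$. This is an exact form of the sharing between subject and bridge rows that Lin et al. observe in trained models.

**Proof sketch.** Average a minimizer over all permutations. The comparison of $m_1$ with $m_0$ shows that the average has rank $N$, and that one task has all its within-block gaps equal to $1$. The original minimizer must have the same tight gaps and lie in the same row and column spaces. This forces it to be invariant. Appendix A.4 contains the full proof.

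## 6 Discussion

**Conclusion.** The identity-bridge theorem follows from comparing one first-hop gap with one identity gap. For every $N\ge2$, the identity task moves the two-hop margin of every minimizer from $-N/(N+1)$ to more than $1/3$.

**Limitations.** Like the original theorems, ours concern global minimizers of (3), with uniform attention and a single first-hop relation. We do not prove that gradient descent reaches such a minimizer, and we do not treat tasks with more relations.

## References

Z. Du, H. He and W. Su. Uncovering symmetry transfer in large language models via layer-peeled optimization. arXiv:2605.12756, 2026.

T. Hoheisel and E. Paquette. Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization. arXiv:2205.08442, 2022.

Y. Huang, H. Zhu, T. Guo, J. Jiao, S. Sojoudi, M. I. Jordan, S. Russell and S. Mei. Generalization or hallucination? Understanding out-of-context reasoning in transformers. arXiv:2506.10887, 2025.

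P. Lin, Z.-A. Chen and Z.-Q. J. Xu. Unveiling the mechanisms of multi-hop reasoning in transformers via identity bridge. arXiv:2509.24653, 2025. We refer to the COLM 2026 version.

X. Ma, Y. Huang, H. Zhu and S. Sojoudi. Breaking the reversal curse in autoregressive language models via identity bridge. arXiv:2602.02470, 2026.

B. Recht, M. Fazel and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52(3):471–501, 2010.

B. Wang, X. Yue, Y. Su and H. Sun. Grokking of implicit reasoning in transformers: A mechanistic journey to the edge of generalization. *NeurIPS*, 2024.

R. Xu, W. Yan and Y.-J. A. Zhang. Feature resemblance: Towards a theoretical understanding of analogical reasoning in transformers. arXiv:2603.05143, 2026.

## A Theoretical Details

### A.1 Auxiliary Results

**Lemma 1 (Projections lower the norm).** *If $Q$ is an orthogonal projection and $WQ\ne W$, then $\|WQ\|_*<\|W\|_*$. The same holds for multiplication on the left. In particular, every minimizer of (3), with or without the identity task, has zero row sums.*

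*Proof.* Since $WQW^\top\preceq WW^\top$, no singular value increases. Since $\|WQ\|_F<\|W\|_F$, at least one decreases. Transposing gives the statement on the left. Finally, subtracting from each row its mean is right multiplication by an orthogonal projection, and it changes no gap. ∎

**Lemma 2 (The reduced problem).** *Let $W$ have the form (2), and put $M=\begin{pmatrix}\alpha&\gamma\\ \beta&\delta\end{pmatrix}$. Then $\|W\|_*/N=\kappa L+R$, where $L,R\ge0$ are given by*

$$
\begin{aligned}
L^2&=\|M\|_F^2+2|\det M|=\max\big\{(\alpha+\delta)^2+(\beta-\gamma)^2,\ (\alpha-\delta)^2+(\beta+\gamma)^2\big\},\\
R^2&=\frac{u^2+v^2}{2}+\frac{s^2+t^2}{2N}.
\end{aligned}\tag{4}
$$

*With the identity task, $W$ is feasible if and only if*

$$
\alpha,\ \beta,\ \delta,\ m_0,\ m_1,\ m_2,\ m_1+\gamma\ \ge\ 1. \tag{5}
$$

*Proof.* Because $\Pi\mathbf 1=0$, the two summands in (2) have orthogonal row spaces and orthogonal column spaces. Their nuclear norms therefore add. The first summand is $M\otimes\Pi$ with two zero rows appended, so its norm is $(N-1)\|M\|_*$. The singular values of $M$ satisfy $(\sigma_1+\sigma_2)^2=\|M\|_F^2+2|\det M|$, so $\|M\|_*=L$. The second summand has norm $\frac12\|w\|\|z\|=NR$. Condition (5) is read from the first three rows of the table in Section 4.2. ∎

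### A.2 Proof for Theorem 1

The definitions of $m_1$ and $m_0$ give

$$
m_1-m_0=\kappa(\alpha+\delta-\beta-\gamma)+(u-v)+s. \tag{6}
$$

The next lemma bounds each of these three terms from below.

**Lemma 3 (Three perturbations).** *A minimizer of the form (2) with $\det M>0$ has $R>0$ and satisfies*

$$
\alpha+\delta\ge\beta-\gamma,\qquad u\ge v,\qquad s\ge\frac{2NR}{L}\,(\beta-\gamma).
$$

*Proof.* We have $t=-m_0-m_2\le-2$, so $R>0$. Near the given point, $L^2=(\alpha+\delta)^2+(\beta-\gamma)^2>0$. Hence $\kappa L+R$ is differentiable there.

Each change in the table below fixes $m_0,m_1,m_2$ and lowers none of $\alpha,\beta,\gamma,\delta$. It therefore preserves (5) for $\varepsilon\ge0$.

| Changed coordinates | Derivative of $\kappa L+R$ at $\varepsilon=0$, divided by $\kappa$ |
|---|---|
| $\gamma+\varepsilon,\ \ \alpha+\varepsilon$ | $(\alpha+\delta-\beta+\gamma)/L$ |
| $\gamma+\varepsilon,\ \ \beta+\varepsilon,\ \ u+\kappa\varepsilon,\ \ v-\kappa\varepsilon$ | $(u-v)/(2R)$ |
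| $\gamma+\varepsilon,\ \ s+\kappa\varepsilon$ | $s/(2NR)-(\beta-\gamma)/L$ |

By minimality, all three derivatives are nonnegative. ∎

**Proposition 1.** *Every minimizer of the form (2) has $\gamma>0$ and $m_1=1$.*

*Proof.* **Step 1: $\gamma>0$.** Suppose $\gamma\le0$. Then $\det M=\alpha\delta-\beta\gamma>0$ and $\beta-\gamma>0$. Lemma 3 and (6) give

$$
m_1-m_0\ \ge\ -2\kappa\gamma+s\ >\ 0,
$$

so $m_1>1$. Now raise $\gamma$ alone by a small $\varepsilon>0$. This preserves (5), because $m_1$ stays above $1$ and $m_1+\gamma$ grows by $\varepsilon/N$. It fixes $R$ and lowers $L^2=(\alpha+\delta)^2+(\beta-\gamma)^2$, a contradiction.

**Step 2: $m_1=1$.** Suppose $m_1>1$, so that also $m_1+\gamma>1$. Multiplying $(u,s)$ by $1-\varepsilon$ preserves (5) for small $\varepsilon>0$, and it lowers $R$ unless $u=s=0$. Thus $u=s=0$, and $\alpha>\kappa(\alpha-\gamma)=m_1>1$. Now multiplying $(\alpha,\gamma)$ by $1-\varepsilon$ also preserves (5). It fixes $R$ and lowers $L^2=\|M\|_F^2+2|\det M|$, a contradiction. ∎

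*Proof of Theorem 1.* A minimizer has zero row sums by Lemma 1. By Assumption 1 it is then invariant, so it has the form (2). By Proposition 1 and the table in Section 4.2, the gaps of a two-hop query are

$$
\gamma>0,\qquad m_0+m_2-1\ge1,\qquad m_0+m_2-1+\alpha\ge2. \qquad ∎
$$

### A.3 Proof for Theorem 2

For a minimizer $W$, let $\overline W$ be the average of its $N!$ simultaneous relabelings. Relabeling preserves feasibility and the norm. By convexity, $\overline W$ is an invariant minimizer, and by Lemma 1 it has the form (2). Each gap of $\overline W$ is the mean of the gaps of $W$ that belong to the same cell of the table in Section 4.2. All of this holds with or without the identity task.

*Proof of Theorem 2.* **Step 1: Every training gap equals $1$.** Use the coordinates of $\overline W$. The mean within-block gaps of the two hops are $\alpha$ and $\delta$. Their mean gaps against the other block are

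$$
g_1=m_1+\kappa\gamma=\kappa\alpha+u+s,\qquad g_2=m_2+\kappa\beta=\kappa\delta-v-t .
$$

All four means are at least $1$. (If $N=1$, then $\Pi=0$ and there are no within-block gaps, and we take $M=I$.)

Put $\lambda=1/(2\sqrt{N+1})$. By (4), $L\ge\alpha+\delta$, and by Cauchy–Schwarz, $R\ge\lambda(u+s-v-t)$. Hence

$$
\kappa L+R\ \ge\ (1-\lambda)\kappa(\alpha+\delta)+\lambda(g_1+g_2)\ \ge\ 2(1-\lambda)\kappa+2\lambda .
$$

The point $M=I$, $(u,v,s,t)=(1,-1,N,-N)/(N^2+N)$ has all one-hop gaps equal to $1$ and attains this bound. So $\overline W$ attains it too, which forces $\alpha=\delta=g_1=g_2=1$. Each training gap of $W$ is at least $1$ and enters one of these four means. It therefore equals $1$.

**Step 2: The row of $r_2$.** Write $e_x$ for the coordinate vector of the token $x$. The vector $e_{r_2}-\sum_je_{b_j}$ is orthogonal to the indicator vector of every training input. Projecting the columns of $W$ onto its orthogonal complement thus changes no training logit. Lemma 1 gives $W_{r_2}=\sum_jW_{b_j}$, that is,

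$$
(N+1)W_{r_2}=\sum_jf(b_j,r_2).
$$

By Step 1, $f(a_i,r_1)=e_{b_i}$ and $f(b_j,r_2)=e_{c_j}$, up to constant vectors. Up to a constant vector, we obtain

$$
f(a_i,r_1,r_2)=e_{b_i}+\frac1{N+1}\sum_je_{c_j}.
$$

The margin at $c_i$ is $\frac1{N+1}-1$. ∎

**Remark.** The reduced programs of Lin et al. omit the last column of the table in Section 4.2. With the identity task this is harmless, since $\gamma>0$ at the optimum. Without it, the omitted constraints are active. The comparison point in their proof of Theorem 2 has $m_1=1$ and $\gamma=-1/(N-1)$, so it is infeasible for (3). The proof above keeps all constraints and confirms their conclusion.

### A.4 Proof for Theorem 3

We include the identity task again.

**Proposition 2.** *Every minimizer of the form (2) satisfies $L\le3$, $\det M=0$ and $\min\{\alpha,\beta,\delta\}=1$.*

*Proof.* **Step 1: $L\le3$.** The point $\alpha=\beta=\gamma=\delta=u=v=1$, $s=0$, $t=-2$ satisfies (5). Therefore

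$$
\kappa L+R\le2\kappa+\sqrt{1+2/N}\le2\kappa+1+1/N .
$$

Since $t\le-2$, we have $R\ge\sqrt{2/N}\ge2/N$. It follows that $L\le3$ and $2NR/L\ge4/3>\kappa$.

**Step 2: $\det M=0$.** By Proposition 1, $\gamma>0$, so lowering $\gamma$ slightly preserves (5). By (4), this would lower $L$ if $\gamma>\beta$ or $\det M<0$. Hence $\gamma\le\beta$ and $\det M\ge0$.

Suppose $\det M>0$. Then $\gamma^2\le\beta\gamma<\alpha\delta$, so $2\gamma<\alpha+\delta$. Lemma 3 and Step 1 give $u\ge v$ and $s\ge\kappa(\beta-\gamma)$. By (6),

$$
m_1-m_0\ge\kappa(\alpha+\delta-2\gamma)>0 .
$$

This contradicts $m_1=1\le m_0$.

**Step 3: One within-block gap is tight.** Suppose $\alpha,\beta,\delta>1$. Replace $M$ by $M(I_2-\varepsilon\mathbf 1\mathbf 1^\top)$ for a small $\varepsilon>0$. This subtracts the same positive number from both entries of each row, so it fixes $m_0,m_1,m_2$ and preserves (5). The determinant stays zero and $\|M\|_F$ decreases. Thus $L$ decreases, a contradiction. ∎

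**Lemma 4 (Common singular spaces).** *Let $W$ be a minimizer, and let $\overline W=U\Sigma V^\top$ be a compact singular value decomposition. Then $W-\overline W=USV^\top$ for a symmetric matrix $S$.*

*Proof.* The matrix $G=UV^\top$ has operator norm $1$, so $\langle G,W'\rangle\le\|W\|_*$ for each relabeling $W'$ of $W$. The mean of these inner products is $\langle G,\overline W\rangle=\|\overline W\|_*=\|W\|_*$. Hence $\langle G,W\rangle=\|W\|_*$.

Take a singular value decomposition $W=\sum_k\sigma_kx_ky_k^\top$ with all $\sigma_k>0$. The last equality forces $\langle U^\top x_k,V^\top y_k\rangle=1$ for every $k$. So $U^\top x_k$ and $V^\top y_k$ are the same unit vector $\xi_k$, and $x_k=U\xi_k$, $y_k=V\xi_k$. Take $S=\sum_k\sigma_k\xi_k\xi_k^\top-\Sigma$. ∎

*Proof of Theorem 3.* Let $W$ be any minimizer. Use the coordinates of $\overline W$, and write $\Delta=W-\overline W=USV^\top$ as in Lemma 4. By Propositions 1 and 2, $M$ has positive entries and rank one. Also $w\ne0$, since $t\le-2$. So $\overline W$ has rank $N$, and its row space is

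$$
\{(\alpha\eta,\gamma\eta)+\tau z:\ \eta\in\mathbb R^N,\ \eta\perp\mathbf 1,\ \tau\in\mathbb R\}. \tag{7}
$$

**Step 1: A tight task.** By Proposition 2, some training task has within-block gap $1$ under $\overline W$. Let the rows of $T\in\mathbb R^{N\times(2N+2)}$ be the indicator vectors of its inputs. Listing the block of its labels first, we have

$$
T\overline W=\Big(\Pi+\tfrac h2\mathbf 1\mathbf 1^\top,\ \ \mu\Pi-\tfrac h2\mathbf 1\mathbf 1^\top\Big).
$$

Here $(\mu,h)$ is $(\gamma,u+s)$ for the first hop, $(\delta,v)$ for the identity task, and $(\beta,-v-t)$ for the second hop. In each case $\mu>0$ and $\kappa(1-\mu)+h\ge1$, so $h>0$. Thus $T\overline W$ has rank $N$, and the square matrix $TU$ is invertible.

The within-block gaps of $W$ on this task are at least $1$ and have mean $1$. They therefore agree with those of $\overline W$. So the columns of $T\Delta=(TU)SV^\top$ in the label block are all equal. Since $TU$ is invertible, the same is true of $\Delta$.

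**Step 2: Invariance.** Each row of $\Delta$ lies in (7) and is constant on one block, which forces $\eta=0$. Hence $\Delta=pz^\top$ for some $p$ in the range of $U$.

The matrix $S=(U^\top p)(V^\top z)^\top$ is symmetric and $V^\top z\ne0$, so $U^\top p$ is a multiple of $V^\top z$. Thus $p$ is a multiple of $UV^\top z$. By (2), $w$ and $z$ are, up to scale, a pair of left and right singular vectors of $\overline W$, so $UV^\top z$ is a multiple of $w$. Therefore $\Delta$ is a multiple of the invariant matrix $wz^\top$. It follows that $W$ is invariant, that is, $W=\overline W$.

**Step 3: The margin.** Proposition 2 gives $\gamma=\alpha\delta/\beta\ge1/\beta>1/L\ge1/3$. The other two gaps of a two-hop query are at least $1$, as in the proof of Theorem 1. ∎
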